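# Audited R-SPLINE: When Exponential Convergence Is Possible in Integer-Ordered Simulation Optimization on Unbounded Regions

Claude

*Autonomous unpublished manuscript*

We study simulation optimization on a possibly unbounded subset of the integer lattice, and ask when the probability of returning a nonminimizer can decay exponentially in the number of oracle calls. Wang, Pasupathy, and Schmeiser gave an exponential bound for R-SPLINE on finite regions. We add an audit to each R-SPLINE iteration. For finite neighborhoods and estimators obeying a Bernstein-type bound, the audited algorithm converges almost surely whenever a local minimizer exists. Its error probability decays exponentially if the objective has a finite *basin*. With uniformly light-tailed estimators, the decay is also exponential if the objective has a positive *margin*, and this result extends to global minimization. For independent Gaussian noise with variances bounded above and away from zero, these conditions are necessary: where they fail, no procedure that is consistent on all objectives having a minimizer has exponentially small error. For Gaussian noise we also determine the best exponent that consistent procedures can approach at each objective.

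Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; G.3 [**Probability and Statistics**]; I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

## 1. INTRODUCTION

In integer-ordered simulation optimization (SO), one seeks a minimizer of a function $g$ on a set $\mathbb X\subseteq\mathbb Z^d$, using only Monte Carlo estimates of its values. Stock levels and capacities often have no natural upper limit, so $\mathbb X$ is frequently infinite.

Wang et al. [2013] introduced R-SPLINE for this problem and stated two guarantees. Their Theorem 5.4 asserts almost-sure convergence to the set of local minimizers when $g$ has finite level sets. Their Theorem 5.5 gives exponential decay of the error probability when $\mathbb X$ is finite. We ask what these conclusions actually require of $g$.

With light-tailed estimators, almost-sure convergence requires only that a minimizer exist. Exponential decay depends on two further properties. A *basin* is a finite set that can be left only by a strictly uphill step. A *positive margin* means that every nonminimizer has a neighbor that is better by some fixed amount. Table I summarizes the answer for Gaussian noise.

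Table I. Attainable Decay of the Error Probability after $n$ Oracle Calls

| Solution sought | Exponential exactly when | Otherwise |
|---|---|---|
| Local (finite neighborhood) | $g$ has a basin or a positive margin | any prescribed rate $e^{-o(n)}$ |
| Global | $g$ has a positive margin | any prescribed rate $e^{-o(n)}$ |

The noise is independent and Gaussian, with variances bounded above and away from zero. The objective has a minimizer, and procedures must be consistent on every objective that has one.

One algorithm attains each row without being told which case holds. We call it AR-SPLINE, for Audited R-SPLINE. The audit takes a fixed list of lattice points and runs through it *backward*. Each listed point challenges the incumbent, and sample sizes grow toward the head of the list. The sweep may make many mistakes far down the list. These are erased when it reaches a suitable minimizer, after which only finitely many well-sampled comparisons remain.

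Several ingredients are borrowed. The retrospective framework is that of Chen and Schmeiser [2001] and Wang et al. [2013]. Favoring the earliest plausible item of a countable list, under a shrinking tolerance, appears in Cover [1973], and Degenne and Koolen [2019] use a fixed order to choose among correct answers. Sampling more heavily in later comparisons is familiar from Successive Rejects [Audibert et al. 2010]. Our lower bounds rest on the change-of-measure inequality of Kaufmann et al. [2016].

### 1.1. Competitors

On finite sets, exponential convergence of sample-path solutions is classical [Kleywegt et al. 2002]. COMPASS [Hong and Nelson 2006] converges locally on unbounded regions under a level-set condition, and Cooper et al. [2020] extend the retrospective approach to two objectives. The closest successor to R-SPLINE is ADALINE [Ragavan et al. 2022], whose iterates are absorbed into the local minimizers exponentially fast in the number of oracle calls. These analyses give sufficient conditions for particular methods. To our knowledge, the objectives that admit exponential convergence have not been characterized.

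For global SO, Andradóttir [2006] proves almost-sure convergence on countably infinite regions. The restart method cgR-SPLINE [Nagaraj and Pasupathy 2015] also handles stochastic constraints, at a rate that is subexponential in general. Bandit methods for very many arms [de Heide et al. 2021; Gong and Sellke 2023; Zhao et al. 2023] rely on a positive fraction of good arms, whereas we allow a single minimizer among infinitely many points.

The nearest analogs of Table I come from learning theory. Hanneke and Xu [2025] characterize exponential rates for empirical risk minimization through a gap condition like our global margin. Hanneke and Moran [2026] separate the rates $e^{-n}$ and $e^{-o(n)}$. In those settings every observation evaluates all hypotheses at once, and there is no neighborhood structure.

### 1.2. Contributions

The article makes four contributions.

(i) We remove the level-set assumption. Under a pointwise Bernstein-type bound, AR-SPLINE converges almost surely to a local minimizer whenever one exists. Under a uniform bound, the same holds for global minimizers (Theorem 5.4).

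(ii) We remove finiteness of $\mathbb X$ from the exponential bound. For local minimization, a basin and pointwise exponential tails suffice. For local or global minimization, a positive margin and uniform exponential tails suffice (Theorem 5.5).

(iii) For Gaussian noise and any neighborhood, we find the supremum of the error exponent over consistent procedures (Theorem 5.6). With variances bounded above and away from zero, the conditions on $g$ in (ii) are necessary (Theorem 5.8).

(iv) We identify two limits under Gaussian noise. Exponents must deteriorate with the location of the minimizer, and the global audit achieves this tradeoff within a factor of eight on single-well objectives (Theorem 5.9). For some infinite neighborhood, no one consistent procedure is exponential at every objective where this is individually possible (Theorem 5.10).

### 1.3. Organization

Section 2 formulates the problem. Sections 3 and 4 describe the algorithm, and Section 5 contains the theorems. Section 6 addresses implementation, Section 7 gives examples, and Section 8 concludes.

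### 1.4. Notation and Terminology

We abbreviate "with probability one" to wp1, and write $\mathbf 1_x$ for the indicator function of the point $x$. An infimum or minimum over the empty set is $\infty$. Constants in $O(\cdot)$ may depend on the problem and the algorithm's parameters, but not on the budget or iteration number.

## 2. PROBLEM STATEMENT

Let $g:\mathbb X\to\mathbb R$, where $\emptyset\ne\mathbb X\subseteq\mathbb Z^d$. Spending $m$ oracle calls at a feasible point $x$ yields an estimate $\hat g_m(x)$. Infeasibility is detected without error by one call. Write
$$p_x(m,\epsilon)=\Pr\{|\hat g_m(x)-g(x)|>\epsilon\}.$$
Estimates may be biased, need not be averages, and may be arbitrarily dependent across points. The algorithm can request *fresh* random numbers, which are independent of everything used earlier.

### 2.1. Minimizers, Basins, and Margins

Fix $N(0)\subseteq\mathbb Z^d$ containing the origin, and let $N(x)=(x+N(0))\cap\mathbb X$. Symmetry is not required. The *gap* at $x$ and the set of minimizers are
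$$\gamma(x)=\sup_{y\in N(x)}\bigl(g(x)-g(y)\bigr)\ge 0,\qquad \mathbb M^*(g)=\{x\in\mathbb X:\gamma(x)=0\}.$$
We speak of the *local case* when $N(0)$ is finite and of the *global case* when $N(0)=\mathbb Z^d$.

*Definition 2.1.* The *margin* of $g$ is $\Delta=\inf\{\gamma(x):x\in\mathbb X\setminus\mathbb M^*(g)\}$. In the local case, a *basin* is a nonempty finite set $T\subseteq\mathbb X$ such that $g(y)>g(x)$ whenever $x\in T$ and $y\in N(x)\setminus T$.

A finite feasible region is a basin. So is any nonempty finite level set, and so is any single strict local minimizer. In the global case, $\Delta>0$ says that the optimal value is isolated among the values of $g$.

Wang et al. assume that for each $x$, the set $\{y:g(y)\le g(x)+\delta\}$ is finite for some $\delta>0$. Their assumption therefore implies a basin in the local case and a positive margin in the global case.

### 2.2. Scope of AR-SPLINE

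Our only standing assumption on the objective is $\mathbb M^*(g)\neq\emptyset$. Ties and infinite plateaus are allowed, and in the local case $g$ may be unbounded below. AR-SPLINE is defined for the local and global cases. Other infinite neighborhoods are treated in Theorems 5.6 and 5.10.

## 3. AR-SPLINE OVERVIEW

Fix $q>1$ and set $n_k=\lceil q^k\rceil$. Choose positive tolerances satisfying
$$t_k\to0,\qquad n_kt_k^2/\log k\to\infty; \tag{1}$$
one choice is $t_k=1/k$.

---
**ALGORITHM 1:** AR-SPLINE

**Require:** $x_0\in\mathbb X$; budgets $\{n_k\}$; tolerances $\{t_k\}$
**Ensure:** solutions $\{X_k^*\}$

1. Set $X_0^*=x_0$.
2. **for** $k=1,2,\ldots$
3. &emsp;Run SPLINE from $X_{k-1}^*$ for at most $n_k$ calls, obtaining $Y_k\in\mathbb X$.
4. &emsp;Set $X_k^*=\mathrm{AUDIT}(Y_k,n_k,t_k)$.
5. **end for**
---

SPLINE is the sample-path search routine of Wang et al. [2013]. Our proofs use only the feasibility of its output.

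We charge iteration $k$ for $2n_k$ calls. Let $k(n)$ be the largest $k$ with $2(n_1+\cdots+n_k)\le n$, and let $X(n)=X^*_{k(n)}$ be the solution available after $n$ calls in total. Summing a geometric series gives, whenever $k(n)\ge1$,
$$n_{k(n)}\le n\le \frac{4q^2}{q-1}\,n_{k(n)}. \tag{2}$$

## 4. THE BACKWARD AUDIT

### 4.1. Scores

For a function $u$ and a point $x$, define a score $f_u(x)$, the set $L(x)$ of points on which it depends, and a constant $\nu\ge|L(x)|$:

- in the local case, $f_u(x)=u(x)-\min_{y\in N(x)}u(y)$, $L(x)=N(x)$, and $\nu=|N(0)|$;
- in the global case, $f_u(x)=u(x)$, $L(x)=\{x\}$, and $\nu=1$.

In both cases,
$$f_g(x)-f_g(x')=\gamma(x)-\gamma(x'). \tag{3}$$
An estimated score at $x$ is *$\epsilon$-accurate* if every estimate on $L(x)$ has error at most $\epsilon$. It then lies within $2\epsilon$ of $f_g(x)$. In the local case $f_g=\gamma$, and every estimated score is nonnegative, however poor the estimates.

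### 4.2. AUDIT

Fix an enumeration $z_1,z_2,\ldots$ of $\mathbb Z^d$ and weights $w_1\ge w_2\ge\cdots>0$ with $\sum_jw_j\le1$.

---
**ALGORITHM 2:** AUDIT

**Require:** $Y\in\mathbb X$; budget $n$; tolerance $t>0$
**Ensure:** solution $Z\in\mathbb X$

1. Set $m_j=\lfloor w_jn/(2\nu)\rfloor$ and $J=\{j:m_j\ge1,\ z_j\in\mathbb X\}$.
2. **for** $j\in J$ in increasing order
3. &emsp;At each $y\in L(z_j)$ where $G(y)$ is not yet defined, set $G(y)=\hat g_{m_j}(y)$.
4. &emsp;Set $S_j=f_G(z_j)$. {challenger's score}
5. **end for**
6. Set $Z=Y$.
7. **for** $j\in J$ in decreasing order {stage $j$}
8. &emsp;Compute the score $R_j$ of $Z$ from fresh estimates of size $m_j$ on $L(Z)$.
9. &emsp;**if** $S_j\le R_j+t$ **then** set $Z=z_j$. {adopt the challenger}
10. **end for**
---

The set $J$ is finite. Each index with $m_j\ge1$ costs at most $2\nu m_j$ calls, including feasibility checks, so the total is at most $n$.

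Two features matter in the proofs. All challengers are scored from one function $G$, which guarantees a zero score inside an accurately estimated basin even when $g$ has ties. The incumbent is scored afresh at each stage, so it cannot carry forward a lucky estimate.

## 5. AR-SPLINE—ASYMPTOTIC BEHAVIOR

We first establish the guarantees for AR-SPLINE, and then determine what any procedure can achieve. Two tail conditions are used.

*Assumption A.* For every $x\in\mathbb X$ and $\epsilon>0$, there are $c,C>0$ such that $p_x(m,\epsilon)\le Ce^{-cm}$ for all $m$.

*Assumption B.* For every $x\in\mathbb X$, there are $c,C>0$ such that $p_x(m,\epsilon)\le Ce^{-cm\epsilon^2}$ for all $m$ and all $\epsilon\in(0,1]$.

An assumption holds *uniformly* if its constants can be chosen independently of $x$. Assumption A is the bound that Wang et al. draw from their large-deviation hypothesis, in their inequality (10). Assumption B implies A. By Bernstein's inequality, B holds for averages of i.i.d. unbiased observations whose moment generating functions are finite near zero. It holds uniformly for Gaussian observations with bounded variances.

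### 5.1. Convergence and Its Rate

Consider one execution of AUDIT and an index $i$ with $m_i\ge1$. Let $E'(i,\epsilon)$ be the event that $S_j$ and $R_j$ are $\epsilon$-accurate at every stage $j\le i$. Let $E(i,\epsilon)$ be the larger event on which accuracy of $R_j$ is required only if the incumbent entering stage $j$ lies in $\{z_1,\ldots,z_i\}$. Define
$$F_i=\bigcup_{j\le i,\ z_j\in\mathbb X}L(z_j),\qquad \theta_i=\min\bigl(\{1\}\cup\{\gamma(z_j):j\le i,\ z_j\in\mathbb X\setminus\mathbb M^*(g)\}\bigr).$$
The set $F_i$ is finite, and $\theta_i>0$.

LEMMA 5.1. *For every $\epsilon>0$,*
$$\Pr\{E(i,\epsilon)^c\}\le2i\nu\max_{j\le i}\max_{y\in F_i}p_y(m_j,\epsilon),\qquad \Pr\{E'(i,\epsilon)^c\}\le2i\nu\max_{j\le i}\sup_{y\in\mathbb X}p_y(m_j,\epsilon).$$

PROOF. The scores $S_j$ with $j\le i$ use at most $i\nu$ estimates. These are taken at deterministic points of $F_i$, with deterministic sample sizes among $m_1,\ldots,m_i$. Each $R_j$ uses at most $\nu$ fresh estimates at points determined by the past. Those points belong to $F_i$ when the incumbent is among $z_1,\ldots,z_i$. Condition on the past for each $R_j$, and take a union bound. □

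The next lemma says that an accurate comparison cannot lose a minimizer.

LEMMA 5.2. *Suppose $t+4\epsilon<\theta_i$. If the incumbent entering stage $j\le i$ is a minimizer, and $S_j$ and $R_j$ are $\epsilon$-accurate, then $z_j$ is adopted only if it is a minimizer.*

PROOF. If $z_j\notin\mathbb M^*(g)$, then (3) gives $S_j-R_j\ge\gamma(z_j)-4\epsilon\ge\theta_i-4\epsilon>t$. □

It remains to show that the sweep acquires a minimizer. Let $i^*$ be the least index with $z_{i^*}\in\mathbb M^*(g)$.

LEMMA 5.3. *The following hold for every input $Y$, provided the index named in the event has sample size at least one.*

*(i) If $t<\theta_{i^*}/2$, then AUDIT returns $z_{i^*}$ on $E(i^*,t/4)$ in the local case, and on $E'(i^*,t/4)$ in the global case.*

*(ii) In the local case, let $T$ be a basin and $i$ the largest index of a point of $T$. There is $\epsilon>0$, independent of $n$ and $Y$, such that for $t\le\epsilon$ AUDIT returns a minimizer on $E(i,\epsilon)$.*

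*(iii) In either case, if $\Delta>0$ and $t\le\epsilon=\min(\Delta,1)/6$, then AUDIT returns a minimizer on $E'(i^*,\epsilon)$.*

PROOF. (i) In the local case, $S_{i^*}\le t/2$ and $R_{i^*}\ge0$. In the global case, (3) gives $S_{i^*}-R_{i^*}\le-\gamma(Z)+t\le t$, where $Z$ is the entering incumbent. Thus $z_{i^*}$ is adopted. All remaining challengers are nonminimizers, and Lemma 5.2 with $\epsilon=t/4$ shows that none is adopted.

(ii) Let $\theta=\min\{g(y)-g(x):x\in T,\ y\in N(x)\setminus T\}>0$, and set $\epsilon=\min(\theta,\theta_i)/6$. On $E(i,\epsilon)$, we have $|G-g|\le\epsilon$ on $T$ and on all neighbors of its points. Let $z_\ell$ minimize $G$ over $T$. A neighbor $y\in T$ satisfies $G(y)\ge G(z_\ell)$. A neighbor $y\notin T$ satisfies $G(y)-G(z_\ell)\ge\theta-2\epsilon>0$. Hence $S_\ell=0$.

It follows that $\gamma(z_\ell)\le2\epsilon<\theta_i$, so $z_\ell$ is a minimizer. Since $R_\ell\ge0$, it is adopted. From then on the incumbent lies in $\{z_1,\ldots,z_i\}$, so Lemma 5.2 applies at every remaining stage.

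(iii) If the incumbent entering stage $i^*$ is a nonminimizer, then $S_{i^*}-R_{i^*}\le-\Delta+4\epsilon<0$ and $z_{i^*}$ is adopted. The incumbent leaving that stage is therefore always a minimizer. Since $t+4\epsilon<6\epsilon\le\theta_{i^*}$, Lemma 5.2 applies at every remaining stage. □

In the local case, parts (i) and (ii) need no accuracy at distant points. This is why pointwise tail conditions will suffice there.

THEOREM 5.4. *Suppose Assumption B holds, uniformly so in the global case. Then, for some $\beta>0$,*
$$\Pr\{X_k^*\ne z_{i^*}\}=O\bigl(\exp\{-\beta n_kt_k^2\}\bigr),$$
*and wp1 $X_k^*=z_{i^*}$ for all large $k$. Moreover, for any nonnegative $\psi(n)=o(n)$, the tolerances can be chosen, independently of the problem, so that $\Pr\{X(n)\notin\mathbb M^*(g)\}=O(e^{-\psi(n)})$.*

PROOF. For large $k$ we have $t_k<\theta_{i^*}/2$, and $m_j\ge w_{i^*}n_k/(4\nu)$ for all $j\le i^*$. Lemma 5.3(i), Lemma 5.1, and Assumption B give the bound. It is summable by (1), so the Borel–Cantelli lemma gives the second assertion.

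For the last, let $\psi_k=\max\{\psi(n):k(n)=k\}$. By (2), $\psi_k/n_k\to0$. The choice $t_k^2=(\psi_k/n_k)^{1/2}+1/k$ satisfies (1). It also gives $\beta n_kt_k^2\ge\psi_k$ once $(\psi_k/n_k)^{1/2}\le\beta$. □

The shrinking tolerance makes this bound subexponential. Under either condition of Definition 2.1, the tolerance drops out.

THEOREM 5.5. *For any tolerances satisfying (1), there is $\beta>0$ such that*
$$\Pr\{X(n)\notin\mathbb M^*(g)\}=O(e^{-\beta n})$$
*in each of the following situations:*

*(i) the local case, when $g$ has a basin and Assumption A holds;*

*(ii) the local or global case, when $\Delta>0$ and Assumption A holds uniformly.*

PROOF. Parts (ii) and (iii) of Lemma 5.3 supply an index and an $\epsilon>0$ that do not depend on $k$. Eventually $t_k\le\epsilon$, and all sample sizes up to that index exceed a fixed positive multiple of $n_k$. The first bound of Lemma 5.1 in situation (i), and the second in situation (ii), give $\Pr\{X_k^*\notin\mathbb M^*(g)\}=O(e^{-cn_k})$ for some $c>0$. Now apply (2). □

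The finite-region setting of Wang et al. is the case $T=\mathbb X$ of part (i). Under their level-set assumption and uniform tails, part (ii) gives exponential convergence to a *global* minimizer. If $g$ has a basin but the estimators are i.i.d. unbiased averages with only finite variances, Chebyshev's inequality still makes the first bound of Lemma 5.1 summable in $k$. In that case too, wp1 $X_k^*$ is a local minimizer for all large $k$.

### 5.2. Necessity of the Conditions

For the rest of Section 5, a call at $x$ returns $g(x)+\sigma(x)\xi$. Here $\sigma(x)>0$ is known, each call uses an independent standard normal $\xi$, and estimates are sample means. We write $\Pr_g$ for probability under objective $g$.

A *procedure* specifies, for each $n$, a possibly adaptive and randomized rule that makes at most $n$ calls and returns $X(n)\in\mathbb X$. It is *consistent* if $\Pr_h\{X(n)\in\mathbb M^*(h)\}\to1$ for every $h:\mathbb X\to\mathbb R$ that has a minimizer. Its exponents $\underline e(g)$ and $\overline e(g)$ are the lower and upper limits of
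$$-n^{-1}\log\Pr\nolimits_g\{X(n)\notin\mathbb M^*(g)\}.$$

Let $K_x$ count the calls at $x$. For any functions $g,h$ and any event $E$ determined by the run,
$$\Pr\nolimits_h\{E\}\log\frac1{\Pr_g\{E\}}\le\sum_x\mathrm E_h[K_x]\frac{(h(x)-g(x))^2}{2\sigma(x)^2}+\log2. \tag{4}$$
This is the standard inequality of Kaufmann et al. [2016, Lemma 1], and its proof is unchanged for countably many points. By the chain rule, the sum is the relative entropy between the two laws of the run. By data processing, it is at least the binary relative entropy between $\Pr_h\{E\}$ and $\Pr_g\{E\}$, which is at least the left side minus $\log2$.

Put $\|u\|_\sigma=\sup_x|u(x)|/\sigma(x)$ and define
$$\rho(g)=\inf\bigl\{\|h-g\|_\sigma:\ \mathbb M^*(h)\neq\emptyset,\ \mathbb M^*(h)\cap\mathbb M^*(g)=\emptyset\bigr\}.$$

THEOREM 5.6. *Let the neighborhood be arbitrary, finite or infinite. Every consistent procedure has $\overline e(g)\le\rho(g)^2/2$. For every $0\le r<\rho(g)$, some consistent procedure, depending on $g$ and $r$, has $\underline e(g)\ge r^2/2$.*

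PROOF. Take $h$ as in the definition of $\rho(g)$, and let $E=\{X(n)\in\mathbb M^*(h)\}$. Consistency gives $\Pr_h\{E\}\to1$, while under $g$ the event $E$ implies an error. The sum in (4) is at most $n\|h-g\|_\sigma^2/2$. Divide by $n$, let $n\to\infty$, and take the infimum over $h$ to obtain the first claim.

For the second claim we favor $g$, in the manner of Hodges' superefficient estimator. Order $\mathbb X$ by index, and consider large $n$. Let $D_n$ be the longest initial segment having at most $n^{1/4}$ points, all with $\sigma(x)\le n^{1/16}$. These sets increase to $\mathbb X$. Spend $\lceil\sqrt n\rceil$ calls at each point of $D_n$, obtaining means $H(x)$ at total cost $o(n)$. Set $u=n^{-1/8}$.

For nonempty $A\subseteq\mathbb X$, let $\Lambda(A)$ be the first $x\in A\cap D_n$ satisfying
$$H(x)\le H(y)+2u\quad\text{for all }y\in N(x)\cap D_n.$$
If there is none, let $\Lambda(A)$ be the first point of $A$. Let $V$ be the first $x\in D_n$ with $|H(x)-g(x)|>r\sigma(x)+u$. If $V$ exists, spend all remaining calls there, and raise an *alarm* if their mean differs from $g(V)$ by more than $r\sigma(V)$. Return $\Lambda(\mathbb X)$ after an alarm, and $\Lambda(\mathbb M^*(g))$ otherwise.

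Under $g$, an error requires an alarm, which has probability at most $2\exp\{-(n-o(n))r^2/2\}$. Hence $\underline e(g)\ge r^2/2$.

To check consistency, let the objective be $h$, with $\mathbb M^*(h)\ne\emptyset$. Except with probability at most $2n^{1/4}\exp\{-n^{1/8}/2\}$, we have $|H-h|\le u$ on $D_n$. Work on this event. If $A$ meets $\mathbb M^*(h)$, then for large $n$ the point $\Lambda(A)$ is the first point of $A\cap\mathbb M^*(h)$. Indeed, that point passes the test, and each of its finitely many predecessors in $A$ eventually has a neighbor in $D_n$ that is better by more than $4u$.

If $\|h-g\|_\sigma\le r$, then $\mathbb M^*(g)$ meets $\mathbb M^*(h)$, so both possible outputs are correct. Otherwise, for large $n$, $V$ is the first point at which $|h-g|>r\sigma$. The alarm then occurs with probability tending to one, and $\Lambda(\mathbb X)$ is correct. □

To decide when $\rho(g)=0$, we must remove all minimizers of $g$, possibly infinitely many, by one small perturbation. Call $s:\mathbb X\to\mathbb X$ a *drain* if it has no periodic point and satisfies $s(x)\in N(x)$ and $g(s(x))\le g(x)$ for every $x$.

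LEMMA 5.7. *(i) In the local case, a function with no basin has a drain.*

*(ii) Suppose that $g$ has a drain (for any neighborhood), or that we are in the global case. For each $\epsilon>0$ and each $z$ with $\gamma(z)<\infty$, there is $h$ such that*
$$\mathbb M^*(h)=\{z\},\qquad h(z)=g(z)-\gamma(z)-\epsilon,\qquad |h(x)-g(x)|\le\epsilon\ \text{ for }x\ne z.$$

PROOF. (i) Call $x\to y$ a step if $y\in N(x)\setminus\{x\}$ and $g(y)\le g(x)$. The set of points reachable from any $x$ by steps, including $x$, is infinite, since otherwise it would be a basin. Only finitely many steps leave each point. By König's lemma, an infinite path of steps without repeated points starts at every $x$.

Process the points of $\mathbb X$ in order. If $s$ is undefined at the current point, follow such a path from it, defining $s$ to be the next point on the path. Stop upon reaching a point where $s$ was defined in an earlier round; if this never happens, use the whole path. After each round, the domain of $s$ is closed under $s$ and contains no cycle. Every point is eventually included, so $s$ is a drain.

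(ii) In the global case, take $h=g$ away from $z$; then $h(z)=\min g-\epsilon$. Now suppose $s$ is a drain. Let $\iota(x)$ be the index of $x$ in the enumeration, and set
$$\varphi(x)=\sum_{\ell\ge0}2^{-\iota(s^\ell(x))}.$$
No orbit repeats a point, so $0<\varphi\le1$ and $\varphi(s(x))<\varphi(x)$. Let $h=g+\epsilon\varphi$ away from $z$, with $h(z)$ as stated. Then $h\le g+\epsilon\varphi$ everywhere, so for $x\ne z$,
$$h(s(x))\le g(s(x))+\epsilon\varphi(s(x))<g(x)+\epsilon\varphi(x)=h(x).$$
Thus no point other than $z$ is a minimizer. For $y\in N(z)\setminus\{z\}$, we have $h(y)>g(y)\ge g(z)-\gamma(z)>h(z)$, so $z$ is one. □

We can now prove the characterization in Table I.

THEOREM 5.8. *Consider the local or global case, with $0<\inf_x\sigma(x)\le\sup_x\sigma(x)<\infty$. For every $g$ that has a minimizer, the following are equivalent.*

*(a) In the local case, $g$ has a basin or $\Delta>0$. In the global case, $\Delta>0$.*

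*(b) AR-SPLINE has $\underline e(g)>0$.*

*(c) Some consistent procedure has $\overline e(g)>0$.*

*(d) $\rho(g)>0$.*

PROOF. Assumption B holds uniformly. Theorem 5.5 therefore gives (a)⇒(b). Theorem 5.4 shows that AR-SPLINE is consistent, which gives (b)⇒(c). Theorem 5.6 gives (c)⇒(d).

Suppose (a) fails. For any $\epsilon>0$, there is $z\notin\mathbb M^*(g)$ with $\gamma(z)<\epsilon$. Lemma 5.7 supplies $h$ with $\mathbb M^*(h)=\{z\}$ and $\|h-g\|_\sigma\le2\epsilon/\inf_x\sigma(x)$. Hence $\rho(g)=0$. □

Uniformity cannot be dropped from Theorem 5.5(ii). Suppose that $g$ has infinitely many nonminimizers $y_1,y_2,\ldots$ and, in the local case, no basin. Put $\sigma(y_\ell)=\ell(1+\gamma(y_\ell))$, and $\sigma=1$ elsewhere. Assumption B holds pointwise. Yet Lemma 5.7 with $z=y_\ell$ and $\epsilon=1/\ell$ gives $\rho(g)\le1/\ell$ for every $\ell$. No consistent procedure is then exponential at $g$, whatever its margin.

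### 5.3. Limits on a Single Procedure

The procedure in Theorem 5.6 is tailored to $g$. Even on finite sets, exponents at different objectives must be traded against one another [Komiyama et al. 2022; Degenne 2023]. On the lattice, the familiar argument of perturbing one point at a time shows that they must be summable over locations.

Let $\mathbb X=\mathbb Z^d$, let $\sigma$ be constant, and fix $a>0$. Define the *single-well* objectives $g_x=g_0-a\mathbf 1_x$. In the global case, take $g_0=0$. For the nearest-neighbor local case, take $g_0(y)$ to be $a/2$ times the first coordinate of $y$. Then $\mathbb M^*(g_x)=\{x\}$. By Theorem 5.8 and translation invariance, $\rho(g_x)$ is a positive constant.

THEOREM 5.9. *(i) For either family, every consistent procedure satisfies $\sum_x\underline e(g_x)\le a^2/\sigma^2$.*

*(ii) In the global case, run AUDIT once from $x_0$ with budget $n$ and tolerance $n^{-1/4}$. This procedure is consistent, and every $g$ with $0<\Delta<\infty$ has*
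$$\underline e(g)\ge w_{i^*}\Delta^2/(8\sigma^2).$$
*In particular, for any positive numbers $c_x$ with $\sum_xc_x\le a^2/(8\sigma^2)$, some enumeration and weights give $\underline e(g_x)\ge c_x$ for all $x$.*

PROOF. (i) Comparing $g_x$ with $g_y$ gives $\rho(g_x)\le a/\sigma$, so $\underline e(g_x)\le a^2/(2\sigma^2)$ by Theorem 5.6. Let $\pi_x=\Pr_{g_0}\{X(n)=x\}$. Apply (4) with $h=g_0$, $g=g_x$, and $E=\{X(n)\ne x\}$. Summing over a finite set $F$ and using $\sum_xK_x\le n$ gives
$$\sum_{x\in F}(1-\pi_x)\,\underline e(g_x)\le\frac{a^2}{2\sigma^2}+o(1).$$
Also $\sum_{x\in F}\pi_x\,\underline e(g_x)\le a^2/(2\sigma^2)$. Add the two inequalities, let $n\to\infty$, and let $F$ increase to $\mathbb Z^d$.

(ii) Consistency follows from Lemmas 5.1 and 5.3(i). The incumbent $Z$ entering stage $j$ depends only on scores with larger indices. Given $Z$, the difference $S_j-R_j$ is therefore normal, with mean $g(z_j)-g(Z)$ and variance $2\sigma^2/m_j$.

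An error requires that a nonminimizer survive stage $i^*$, or that a minimizer be replaced at some stage $j<i^*$. For $t<\Delta$, each of these at most $i^*$ events has probability at most $\exp\{-m_{i^*}(\Delta-t)^2/(4\sigma^2)\}$. Since $m_{i^*}/n\to w_{i^*}/2$, the bound follows. For the last assertion, list the points in nonincreasing order of $c_x$ and take $w_j=8\sigma^2c_{z_j}/a^2$. □

Thus no consistent procedure attains a fixed positive fraction of $\rho^2/2$ at every objective. For general infinite neighborhoods, even positivity cannot be attained simultaneously.

THEOREM 5.10. *Let $\sigma=1$. There are a set $\mathbb X\subseteq\mathbb Z$ and a symmetric infinite neighborhood for which every consistent procedure has $\underline e(g)=0$ at some $g$ with $\rho(g)\ge1/2$.*

PROOF. Identify $\mathbb X=\{3^j:j\ge1\}$ bijectively with the rooted tree of finite sequences of natural numbers, and write $|x|$ for depth. Let $N(0)$ consist of $0$ and the differences $\pm(x-y)$ over parent–child pairs. A nonzero difference of two powers of three determines the ordered pair, so $N(x)$ consists exactly of $x$ and its tree neighbors.

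Let $U$ be a nonempty proper subset of the tree that is closed under taking parents. Define $g_U=0$ on $U$, and $g_U(x)=1+1/(1+|x|)$ elsewhere. A point outside $U$ has better children, so $\mathbb M^*(g_U)=U$.

Suppose $U$ has no infinite branch, and let $\|h-g_U\|_\sigma<1/2$. Start at the root and keep moving to a neighbor with strictly smaller $h$. The path stays in $U$, because $h<1/2$ there and $h>1/2$ elsewhere. It never returns to a parent, so it must stop, at a point of $\mathbb M^*(h)\cap U$. Hence $\rho(g_U)\ge1/2$.

Suppose instead that $U$ has an infinite branch. Send each point of the branch to its successor on the branch, each other point of $U$ to its parent, and each point outside $U$ to a child. This is a drain. Deep descendants of a point outside $U$ are nonminimizers with gaps tending to zero. Lemma 5.7(ii) therefore gives $\rho(g_U)=0$.

Now fix a consistent procedure, and view $U$ as a point of $\{0,1\}^{\mathbb X}$. The error probability at budget $n$ is a countable sum over sequences of queried points and outputs. Each term depends on finitely many coordinates of $U$. Therefore $\{U:\underline e(g_U)>0\}$ is a Borel set. By Theorem 5.6, it contains only trees without infinite branches. The set of all trees on the natural numbers without infinite branches is not Borel [Kechris 1995, Theorem 27.1]. Some nonempty such tree $U$ must therefore have $\underline e(g_U)=0$. □

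## 6. AR-SPLINE IMPLEMENTATION

We comment on three design choices.

(i) A simple default lists points by distance from $x_0$ and uses $w_j=1/(j(j+1))$. The algorithm needs no variance, margin, or basin as input.

(ii) Common random numbers may be used throughout the construction of $G$, and within each incumbent score. Step 8 of AUDIT must use fresh random numbers at each stage.

(iii) The audit eventually prefers the first listed minimizer, even if SPLINE has found another. In the local case one can instead keep a clearly successful SPLINE solution. Fix $\tau>0$, estimate $g$ on $N(Y_k)$ with fresh samples of size $\lfloor n_k/\nu\rfloor$, and skip the audit if every other neighbor appears worse than $Y_k$ by at least $\tau$. Accepting a nonminimizer requires an estimation error exceeding $\tau/2$, which has probability at most $\nu\sup_xp_x(\lfloor n_k/\nu\rfloor,\tau/2)$. If Assumption A holds uniformly, the bounds on returning a nonminimizer are preserved, at a cost of $3n_k$ calls per iteration. The solutions need no longer equal $z_{i^*}$.

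## 7. EXAMPLES

The examples are analytical. They use $d=1$ and, in the local case, $N(0)=\{-1,0,1\}$.

### 7.1. A Problem on Which R-SPLINE Diverges

Some change to R-SPLINE is needed even when level sets are finite. Let $\mathbb X=\{0,1,\ldots\}$, $g(x)=-2^{-x}$, and $x_0=0$, which is the only minimizer. Let R-SPLINE use sample size $2^k$ in iteration $k$. Take a deterministic estimator equal to $g$, except that
$$\hat g_{2^k}(k)=-4\cdot2^{-k}\quad(k\ge1),\qquad \hat g_{2^k}(k-2)=0\quad(k\ge2).$$
Its error at sample size $m$ is at most $4/m$ everywhere. Assumptions 1 and 2 of Wang et al. hold, and Assumption B holds uniformly.

In units of $2^{-k}$, the sample-path values at $k-2,\ldots,k+2$ are $0,-2,-4,-\frac12,-\frac14$ (the first point is absent when $k=1$). Suppose SPLINE starts at $k-1$. The interpolated slopes there are negative, so its first trial step, of length two, reaches $k+1$ or $k+2$ and fails. A trial step from $k$ reaches $k\pm2$ and also fails. Neighborhood enumeration moves to $k$ and stays there.

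By induction, R-SPLINE returns $k$ in iteration $k$. Theorem 5.4 of Wang et al. therefore does not hold as printed on unbounded regions. Its proof treats each iterate as no worse than $x_0$ on the current sample path, which a warm start does not ensure. Since $\{0\}$ is a basin, Theorems 5.4 and 5.5 above both apply to AR-SPLINE on this problem.

### 7.2. Problems with Infinite Level Sets

Take $\mathbb X=\mathbb Z$ and standard Gaussian noise. Each of the following objectives violates the level-set assumption.

For $g(x)=x^2e^{-|x|}$, the origin forms a basin, but the margin is zero in both cases. Exponential convergence is possible for the local problem and impossible for the global one.

For $g(x)=\max(0,-x)$, there is no basin, but $\Delta=1$ in both cases. AR-SPLINE converges exponentially for both problems.

For $g(x)=\arctan(\max(0,-x))$, the points are ranked exactly as in the preceding example, but the local margin is zero. No consistent local procedure converges exponentially. The global margin is $\pi/4$, so global AR-SPLINE does converge exponentially. There is no contradiction, because the global algorithm need not solve objectives that have a local minimizer but no global one.

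## 8. SUMMARY AND CONCLUDING REMARKS

With light-tailed estimators, a backward audit gives R-SPLINE almost-sure convergence whenever a minimizer exists. It gives exponential convergence under a basin or, with uniform tails, a positive margin; the global guarantees also need uniform tails. For Gaussian noise with variances bounded above and away from zero, no consistent procedure is exponential at any other objective.

Three limitations remain.

(i) The guarantees are asymptotic. The constants depend on the listed position of a minimizer or basin, which can be very large in high dimensions. We make no claim of better performance at small budgets.

(ii) Necessity is proved for independent Gaussian noise. Special dependence across points, or prior knowledge that restricts the class of objectives, can permit faster rates.

(iii) Theorem 5.8 covers finite neighborhoods and the full lattice, while Theorem 5.10 excludes an extension to all neighborhoods. Which other infinite neighborhoods admit a single procedure that is exponential wherever $\rho>0$ is open.
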